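\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Robust optimal solutions of interval network problems: a nearly exact linear test and the complexity of existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study solutions of a linear program that stay optimal for all costs from given intervals, the right-hand side being adjustable within given tolerances. For transportation and network flow problems, we prove that a single linear program recognizes such robust solutions up to a factor $O(\log^3 m)$ in the radii of the cost intervals, where $m$ is the number of nodes. For general matrices, the same test can lose a factor of order $\sqrt m$. The test yields a compact mixed integer program that returns only robust solutions and misses none that is robust with this margin. Some margin is necessary unless the polynomial hierarchy collapses: already for transportation problems, checking robustness is co-NP-complete, and deciding whether a robust solution exists is $\Sigma_2^p$-complete.
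\end{abstract}

\section{Introduction}

Stability of an optimal solution under simultaneous changes of the data is a classical topic in linear programming. It appears in the tolerance approach to sensitivity analysis \cite{Wen1985} and, as necessary optimality, in interval and possibilistic programming \cite{InuSak1994}. If only the costs vary, then nondegenerate solutions are easy to treat, but the general question is co-NP-complete \cite{Hla2012}.

Hlad\'{\i}k \cite{Hla2016} proposed a forall-exists model, in which the right-hand side serves as a reserve against the uncertainty. He gave an exact test of exponential size, a cheap sufficient condition, and a heuristic for producing a candidate. In his experiments with random transportation problems, the last two together succeeded in at most $26\%$ of the cases, and never for the largest size. Since neither comes with a guarantee, a failure does not tell whether robust solutions are absent or merely overlooked. The complexity of checking a given transportation plan under interval costs was later listed as open by Garajov\'a and Rada \cite[Table~1]{GarRad2023}.

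Related questions were studied in other areas. Detecting a negative cycle is NP-complete in mixed graphs \cite{ArkPap1985}, whereas in undirected graphs the absence of such a cycle is certified by a packing of cuts \cite{EdmJoh1973,Sey1981}. Weak controllability of temporal networks is co-NP-complete \cite{MorMus1999}, and it does not imply the existence of a linear strategy \cite{CimMic2015}. In robust optimization, such strategies are called affine decision rules \cite{BenGor2004}. They are universally exact only in simplicial cases \cite{Lec2026}, and their approximation guarantees are known mainly for problems of covering type \cite{BerGoy2012,HouGoy2021}. For $\Sigma_2^p$-completeness of robust problems with integer variables or decision-dependent uncertainty, see \cite{PosKur2026}.

This paper gives a sufficient condition with a guarantee. The condition asks for a dual solution depending affinely on the costs. Our main result (Theorem~\ref{thmMain}) is that for network problems, however degenerate, it is also necessary up to a polylogarithmic factor in the radii of the costs. We are not aware of an earlier polynomial test with a subpolynomial factor. We then turn to finding robust solutions, and determine the complexity of the exact problems (Theorem~\ref{thmHard}). The guarantee also applies to transportation problems with uncertain routes and to temporal networks (Section~\ref{sAppl}).

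\paragraph*{Notation.}
Interval quantities are set in bold. An interval vector $\iv c=[\underline c,\overline c]$ has midpoint $c^c$ and radius $c^\Delta$. Absolute values are taken entrywise, and $e$ is the vector of ones. A subscript $I$ restricts a vector to the entries, and a matrix to the columns, indexed by $I$. We write $y(I):=\sum_{i\in I}y_i$. The graph obtained from $G$ by contracting the arcs of $N$ is denoted by $G/N$.

\paragraph*{Problem formulation.}
We deal with the family of linear programs
\begin{align}\label{lp}
\min c^Tx\st Ax=b,\ x\geq0,
\end{align}
where $A\in\R^{m\times n}$. Following \cite{Hla2016}, a point $x^*$ is \emph{robust} if each pair $A\in\iv A$, $c\in\iv c$ admits some $b\in\iv b$ for which $x^*$ is an optimal solution of \eqref{lp}. Unless stated otherwise, $A$ is known exactly. Put
$$
\F:=\{x\geq0;\ Ax\in\iv b\},\quad I:=\{i;\ x^*_i=0\},\quad J:=\{j;\ x^*_j>0\}.
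$$
For $\alpha\geq1$, we call $x^*$ \emph{$\alpha$-robust} if $x^*\in\F$ and
\begin{align}\label{rob}
\underline c_I^Tz_I+(c^c_J)^Tz_J\geq\alpha\,(c^\Delta_J)^T|z_J|
\quad\mbox{whenever}\quad Az=0,\ z_I\geq0.
\end{align}
For $\alpha=1$, this says that no cost vector admits an improving feasible direction, so $1$-robust means robust. In general, $x^*$ must remain robust when the cost intervals of its positive variables are enlarged $\alpha$ times about their midpoints.

We call \eqref{lp} a \emph{network problem} if, after changing the signs of some rows, each column of $A$ has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Transportation and minimum cost flow problems are of this kind. Appending the negative sum of the rows changes neither the kernel nor the row space, so we can treat $A$ as the incidence matrix of a digraph on $m+1$ vertices.

\section{Checking robust optimality}

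\subsection{A linear sufficient condition}

Consider the system
\begin{align}\label{test}
|A^TU-\diag(c^\Delta)|\,e\leq c^c-A^Tu,\qquad (c^c-A^Tu)^Tx^*=0
\end{align}
in variables $u\in\R^m$ and $U\in\R^{m\times n}$. It becomes linear when the absolute values are bounded by new variables, so it can be solved in polynomial time.

\begin{proposition}\label{propSuff}
System \eqref{test} is feasible for $x^*\in\F$ if and only if there is a dual feasible solution, complementary to $x^*$, that depends affinely on $c\in\iv c$. In this case, $x^*$ is robust.
\end{proposition}

\begin{proof}
Write $c=c^c+\diag(c^\Delta)\theta$ with $|\theta|\leq e$. The reduced costs of the dual vector $u+U\theta$ are $s-R\theta$, where $s:=c^c-A^Tu$ and $R:=A^TU-\diag(c^\Delta)$. They are nonnegative for all $\theta$ if and only if $|R|e\leq s$. If so, they vanish on $J$ for all $\theta$ if and only if $s_J=0$. To obtain a function of $c$, take $\theta_j=0$ whenever $c^\Delta_j=0$. Robustness follows from complementary slackness.
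\end{proof}

For exact $A$, the condition of \cite[Section~2.1]{Hla2016} examines one particular affine dual solution, so \eqref{test} is at least as powerful. If $A_J$ has the same rank as $A$, then $c_J$ determines $A^Tu$ linearly, and \eqref{test} is also necessary. For degenerate solutions, this is no longer true.

\begin{example}\label{exTwo}
Take a digraph with unused arcs $12$, $23$, $34$, $41$ of cost $1$, and used arcs $13$, $24$ of cost $[-\rho,\rho]$. Each circulation $z$ satisfies
$$
z_{13}+z_{24}=z_{41}-z_{23},\quad z_{13}-z_{24}=z_{34}-z_{12},\quad
z_{41}+z_{23}=z_{12}+z_{34}=:\sigma.
$$
If $z_I\geq0$, then $|z_{13}|+|z_{24}|\leq\sigma$, so the solution is robust for $\rho\leq2$. In \eqref{test}, the column of $U$ belonging to a used arc is a potential that changes by $\rho$ along this arc. Hence its total variation along the $4$-cycle is at least $2\rho$. Summing the four rows of the unused arcs gives $4\rho\leq4$. Thus the test loses a factor $2$.
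\end{example}

\begin{example}
Let $H$ be a Hadamard matrix of order $k$, and consider
$$
\min c^Tx+t\st kx-H(p-q)=ke,\ \ p+q=te,\ \ x,p,q,t\geq0,
$$
where $c\in[-\rho,\rho]^k$. Every feasible point has $\|x-e\|_1\leq\|p-q\|_2\leq\sqrt k\,t$. So $(e,0,0,0)$ is robust for $\rho\leq1/\sqrt k$. A complementary dual solution $(v,w)$ satisfies $kv=c$, $w\leq-|H^Tv|$ and $-e^Tw\leq1$. If $c$ is $\pm\rho$ times the $j$th column of $H$, then $w_j\leq-\rho$. An affine $w$ therefore has $w\leq-\rho e$ at $c=0$, which forces $\rho\leq1/k$. The test loses a factor $\sqrt k$.
\end{example}

The rest of this section shows that a polynomial loss cannot occur in networks.

\subsection{Cuts in mixed networks}

A \emph{mixed network} $G$ is a digraph with arc set $E\cup N$, where $N$ is a forest, together with costs $w\geq0$ on $E$ and gains $d>0$ on $N$. From now on, the members of $N$ are called \emph{edges}, and those of $E$ \emph{arcs}. A circulation $z$ is \emph{admissible} if $z_E\geq0$; on the edges it may have either sign. Its cost is $w(z):=w^Tz_E$. The network is \emph{conservative} if
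\begin{align}\label{cons}
d^T|z_N|\leq w(z)\quad\mbox{for each admissible circulation }z.
\end{align}
As $N$ is a forest, each circulation of $G/N$ extends uniquely to $G$, and we identify the two.

For a vertex set $S$, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$, and let $\delta(S)$ be their union. We call $S$ an \emph{$f$-cut} if $f$ is the only edge with exactly one end in $S$. Every edge $f$ has an $f$-cut, and we put
$$
\lambda_f(y):=\min\{y(\delta(S));\ S\mbox{ is an $f$-cut}\}.
$$
Our aim is to bound $\sum_fd_f\lambda_f(y)$ by a multiple of $w(y)$. A single term is easy. By the max-flow min-cut theorem, there is a circulation $z$ with $|z_E|\leq y_E$ and $z_f=\lambda_f(y)$, and \eqref{cons} applied to $y\pm z$ gives $d_f\lambda_f(y)\leq w(y)$. The difficulty is to use many edges at once.

Throughout this subsection, $G$ is conservative, $1\leq|N|\leq k$, and $\ell:=\log_2(2k)$. We use the following known results.

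\begin{itemize}
\item \emph{Splitting off} \cite{Fra1989,Jac1988}. Let $s$ be a vertex of a loopless digraph, with parallel arcs allowed, in which each indegree equals the outdegree. The arcs at $s$ can be arranged in pairs $ps,sq$ such that replacing each pair by an arc $pq$ preserves the maximum number of arc-disjoint paths between any two vertices other than $s$.
\item \emph{Counting cuts} \cite{KarSte1996}. Let a weighted undirected graph have at most $\nu$ vertices and all cuts of weight at least $1$. For each integer $j\geq1$, at most $\nu^{2j}$ cuts have weight at most $j$.
\item \emph{Hoffman's theorem} \cite{Sch2003}. Given bounds $g\leq h$, a circulation $x$ with $g\leq x\leq h$ exists if and only if $g(\delta^-(S))\leq h(\delta^+(S))$ for all $S$.
\end{itemize}

First we show how to discard edges, and the vertices that meet no remaining edge.

\begin{proposition}\label{propSplit}
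Let $y$ be a rational admissible circulation and $\emptyset\neq N'\subseteq N$. Let $T$ be the set of vertices of $G/(N\setminus N')$ incident with $N'$. There is a conservative network on $T$, with the edges $N'$ and their original gains, and without loops or parallel arcs, that has a rational admissible circulation $y'$ with the following properties.
\begin{enumerate}
\item[(i)] The cost of $y'$ is at most $w(y)$.
\item[(ii)] $\lambda_f(y')\geq\lambda_f(y)$ for each $f\in N'$.
\item[(iii)] For distinct $p,q\in T$, the flow $y'$ on the arc $pq$ is at least the total flow $y$ on the arcs from $p$ to $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Contracting $N\setminus N'$ keeps the network conservative and does not change $\lambda_f(y)$ for $f\in N'$. So assume $N'=N$. By scaling, we can also assume that all entries of $y$ are even integers.

Choose an integer $M>y(E)+\max_f|y_f|$. Replace each arc $a$ by $y_a$ parallel copies, and each edge $f=pq$ by $M+y_f/2$ arcs from $p$ to $q$ and $M-y_f/2$ arcs from $q$ to $p$. In this digraph, each indegree equals the outdegree. If $r$ edges have exactly one end in $S$, then $Mr+y(\delta(S))/2$ arcs leave $S$. By the choice of $M$, the minimum of this number over the sets separating the ends of $f$ is $M+\lambda_f(y)/2$.

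Split off the vertices outside $T$ one by one, deleting loops as they occur. The arcs that replace the edges are not involved, and by Menger's theorem the above minima are preserved. Each of the other arcs now stands for a directed walk in $E$, and we give it the cost of this walk. Restore the edges. Merge each class of parallel arcs into its cheapest member, and let $y'$ on it be the size of the class. Then (i)--(iii) hold. Finally, an admissible circulation of the new network expands to one of $G$ with the same cost and the same values on the edges. Hence the new network is conservative.
\end{proof}

Given $y$, regard $G/N$ as an undirected graph with weights $y_a$. We call a set of its vertices \emph{strong} if each cut of the induced subgraph has weight at least $1$; singletons are strong. This notion is due to Bencz\'ur and Karger \cite{BenKar2015}. The next proof samples arcs and then repairs the imbalance by Hoffman's theorem, an idea used for the asymmetric travelling salesman problem in \cite{AsaGoe2017}. The repair may change the flow on the edges arbitrarily. This does no harm, since we only need the edges to lie on undirected cycles of the sample.

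\begin{proposition}\label{propSample}
Suppose that each vertex of $G$ is incident with an edge, and let $y$ be an admissible circulation with $\lambda_f(y)\geq8$ for all $f\in N$. Let $V_1,\dots,V_r$ be disjoint strong sets with $y(\delta(V_i))\leq4$, and let $N_0$ be the set of edges contracted into their vertices. Then $d(N_0)\leq1200\,\ell\,w(y)$.
\end{proposition}

\begin{proof}
The graph $G/N$ has at most $k$ vertices. Let $\Gamma_i$ be its subgraph induced by $V_i$, loops included. For an edge $f$ contracted into $V_i$, let $\Gamma_f$ arise from $\Gamma_i$ by undoing the contraction of $f$ and giving $f$ the weight $1$. A cut of $\Gamma_f$ avoiding $f$ is a cut of $\Gamma_i$. A shore of a cut containing $f$ is an $f$-cut of $G$, so this cut has weight at least $1+8-4=5$. Thus we have at most $2k$ graphs $\Gamma_i$, $\Gamma_f$, each with at most $2k$ vertices and with all cuts of weight at least $1$.

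\emph{Sampling.} Put $L:=120\ell$. Sample each arc $a$ of each $\Gamma_i$ independently with probability $p_a:=\min\{1,Ly_a\}$. Put $\hat y_a:=y_a/p_a\geq1/L$ for the sampled arcs, and $\hat y_a:=0$ for all other arcs. Each $\hat y_a$ is either constant or takes the values $0$ and $1/L$.

Consider a cut of weight $\mu\in[j,j+1)$ in one of our graphs, and replace $y$ by $\hat y$. By the Chernoff bound, the weight changes by more than $\mu/2$ with probability at most $2\exp(-L\mu/12)\leq2(2k)^{-10j}$. The probability that this happens for some cut of some graph is at most
$$
2k\sum_{j\geq1}(2k)^{2j+2}\cdot2(2k)^{-10j}<\frac12.
$$
By Markov's inequality, $w^T\hat y>2w(y)$ has probability at most $1/2$. Fix an outcome in which neither event occurs.

For $f\in N_0$, each cut of $\Gamma_f$ containing $f$ now has weight at least $5/2$, so it contains a sampled arc. Hence $f$ lies on a cycle of the undirected graph $K$ formed by the sampled arcs and all edges.

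\emph{Repair.} For each vertex set $S$ of $G/N$, summing over the graphs $\Gamma_i$ gives
$$
\hat y(\delta^-(S))\leq\hat y(\delta(S))\leq\tfrac32\,y(\delta(S))=3y(\delta^+(S)).
$$
By Hoffman's theorem, there is a circulation $x$ with $\hat y\leq x_E\leq\hat y+3y_E$. Its cost is at most $5w(y)$.

\emph{Collecting the gains.} A uniformly random element of the binary cycle space of $K$ contains each $f\in N_0$ with probability $1/2$. So $K$ has a subgraph $Z$ with all degrees even and $d(Z\cap N)\geq d(N_0)/2$. Decompose $Z$ into cycles and send a unit of flow around each. This gives a circulation $z$ that equals $\pm1$ on $Z$ and $0$ elsewhere. Since $x_a\geq1/L$ on the sampled arcs, both $x+z/L$ and $x-z/L$ are admissible. Adding \eqref{cons} for the two, we get
$$
2w(x)\geq\sum_{f\in N}d_f\bigl(|x_f+z_f/L|+|x_f-z_f/L|\bigr)
\geq\frac2L\,d(Z\cap N)\geq\frac{d(N_0)}L.
$$
Therefore $d(N_0)\leq10L\,w(y)$.
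\end{proof}

\begin{proposition}\label{propUniform}
Let $y$ be a rational admissible circulation, and let $\lambda_f(y)\geq8$ for all $f\in N'\subseteq N$. Then $d(N')\leq1200\,\ell^2w(y)$.
\end{proposition}

\begin{proof}
Let $N'\neq\emptyset$. By Proposition~\ref{propSplit}, we can assume that $N'=N$ and that each vertex is incident with an edge. The union of two intersecting strong sets is strong. Hence the maximal strong sets $V_1,\dots,V_q$ partition the vertices of $G/N$, and $q\leq k$.

A union of two or more of these sets is not strong. So it induces a graph with a cut of weight less than $1$, and this cut splits no $V_i$. After $q-1$ successive cuts of this kind, all the sets are separated. It follows that $\sum_iy(\delta(V_i))<2q$. Call $V_i$ \emph{bad} if $y(\delta(V_i))>4$. Fewer than $q/2$ sets are bad. By Proposition~\ref{propSample}, the set $N_0$ of edges in the other sets has gain at most $1200\,\ell\,w(y)$.

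If $N_0\neq N$, apply Proposition~\ref{propSplit} to $N\setminus N_0$. The vertices that remain are exactly those in the bad sets, and these sets stay strong by (iii). Thus the new network has fewer than $q/2$ maximal strong sets. By (i) and (ii), we can repeat the argument without increasing the cost of the circulation. All edges are exhausted after at most $\log_2k+1=\ell$ rounds.
\end{proof}

It remains to handle values $\lambda_f(y)$ of different magnitudes. Put
$$
\alpha(k):=2\cdot10^5\,\log_2^3(2k).
$$

\begin{proposition}\label{propCuts}
Each admissible circulation $y$ satisfies $\sum_{f\in N}d_f\lambda_f(y)\leq\alpha(k)\,w(y)$.
\end{proposition}

\begin{proof}
Both sides are continuous on the rational cone of admissible circulations, so let $y$ be rational. By Proposition~\ref{propSplit}, we can assume that $G$ has at most $4k^2$ arcs and that $G/N$ has at most $k$ vertices. In $G/N$, write $y=\sum_C\omega_C\chi_C$ with rational $\omega_C>0$, where $C$ runs over at most $4k^2$ directed cycles (possibly loops) and $\chi_C$ is the incidence vector. Each cycle has at most $k$ arcs. For $t=2^j$, $j\in\mathbb Z$, define
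$$
N_t:=\{f\in N;\ 2t\leq\lambda_f(y)<4t\},\qquad
y^t:=\sum_{C:\ \omega_C\geq t/(4k^3)}\min\{\omega_C,t\}\,\chi_C.
$$

We claim that $\lambda_f(y^t)\geq t$ for $f\in N_t$. Let $S$ be an $f$-cut. If a cycle with $\omega_C\geq t$ meets $\delta(S)$, then $y^t(\delta(S))\geq t$. Otherwise $y$ and $y^t$ differ on $\delta(S)$ only by the omitted cycles, whence
$$
y^t(\delta(S))\geq2t-4k^2\cdot k\cdot\frac t{4k^3}=t.
$$
Proposition~\ref{propUniform} applied to $8y^t/t$ now yields $t\,d(N_t)\leq9600\,\ell^2w(y^t)$.

Consider the coefficient of a cycle $C$ in $\sum_ty^t$. The values $t\leq\omega_C$ contribute at most $2\omega_C$ in total. There are at most $3\ell$ values of $t$ with $\omega_C<t\leq4k^3\omega_C$, and each contributes $\omega_C$. Hence $\sum_tw(y^t)\leq5\ell\,w(y)$, and
$$
\sum_{f\in N}d_f\lambda_f(y)\leq\sum_t4t\,d(N_t)\leq4\cdot9600\cdot5\,\ell^3w(y)\leq\alpha(k)\,w(y).
$$
\end{proof}

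\subsection{Necessity up to a polylogarithmic factor}

\begin{theorem}\label{thmMain}
Let \eqref{lp} be a network problem and $x^*\in\F$. Then
$$
x^*\mbox{ is $\alpha(m)$-robust}\ \Rightarrow\ \eqref{test}\mbox{ is feasible}\ \Rightarrow\ x^*\mbox{ is robust}.
$$
If at most $k$ positive variables of $x^*$ have uncertain costs, $k\geq1$, then $\alpha(m)$ can be replaced by $\alpha(k)$.
\end{theorem}

\begin{proof}
The second implication is Proposition~\ref{propSuff}. For the first one, let $x^*$ be $\alpha$-robust, where $\alpha$ is $\alpha(m)$ or $\alpha(k)$. Then $x^*$ is optimal for the costs $(\underline c_I,c^c_J)$, so there is $\bar u$ with
$$
A_J^T\bar u=c^c_J,\qquad w:=\underline c_I-A_I^T\bar u\geq0.
$$
Condition \eqref{rob} becomes $w^Tz_I\geq\alpha(c^\Delta_J)^T|z_J|$ for all circulations $z$ with $z_I\geq0$.

Let $N:=\{j\in J;\ c^\Delta_j>0\}$. No undirected cycle within $J$ meets $N$, as a unit flow around it would violate the last inequality. Hence $N$ is a forest, even after contracting $J\setminus N$; in particular, $|N|\leq m$. The contracted digraph, with $E:=I$ and $d:=\alpha c^\Delta_N$, is a conservative mixed network $G$.

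Let $\mathcal R$ be the set of all $r\in\R^E$ for which there are potentials $\pi$ and $\pi^f$, $f\in N$, such that
$$
A_J^T\pi=0,\qquad A_J^T\pi^f=c^\Delta_f\,e_f,\qquad
r\geq A_I^T\pi+\sum_{f\in N}|A_I^T\pi^f|,
$$
where $e_f$ is a unit vector. If $w\in\mathcal R$, then \eqref{test} is solved by $u:=\bar u+\pi$ and the matrix $U$ whose columns are $\pi^f$ for $f\in N$ and zero otherwise. For $N=\emptyset$ we have $w\in\mathcal R$ trivially, so let $N\neq\emptyset$.

The set $\mathcal R$ is a polyhedron. For any choice of $f$-cuts $S_f$, we can take $\pi:=0$ and $\pi^f:=\pm c^\Delta_f\chi_{S_f}$. Thus
\begin{align}\label{inR}
\sum_{f\in N}c^\Delta_f\,\chi_{\delta(S_f)}\in\mathcal R.
\end{align}
Suppose that $w\notin\mathcal R$. Then some $y\in\R^E$ satisfies $y^Tw<\inf_{r\in\mathcal R}y^Tr$. The set $\mathcal R$ is closed under adding nonnegative vectors, so $y\geq0$. It is also closed under adding $A_I^T\pi$ with $A_J^T\pi=0$. So $y$ is orthogonal to these vectors, which means that it is a circulation of $G/N$. Choosing minimum $f$-cuts in \eqref{inR} and using Proposition~\ref{propCuts}, we obtain
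$$
w(y)<\sum_{f\in N}c^\Delta_f\lambda_f(y)=\frac1\alpha\sum_{f\in N}d_f\lambda_f(y)\leq w(y),
$$
a contradiction.
\end{proof}

We made no attempt to optimize the constant in $\alpha(k)$. By the bound $d_f\lambda_f(y)\leq w(y)$, the theorem also holds with $k$ in place of $\alpha(k)$.

As a consequence, we can approximate the cost tolerance of a degenerate flow. Let $x^*$ be optimal for $c^c$. Denote by $\rho^*$ the supremum of all $\rho\geq0$ such that $x^*$ stays optimal whenever $|c-c^c|\leq\rho c^\Delta$. Denote by $\rho_L$ the supremum of all $\rho\geq0$ such that \eqref{test} is feasible with $\rho c^\Delta$ in place of $c^\Delta$. The number $\rho_L$ is the optimal value of one linear program.

\begin{corollary}
For network problems, $\rho_L\leq\rho^*\leq\alpha(m)\,\rho_L$.
\end{corollary}

\begin{proof}
The first inequality follows from Proposition~\ref{propSuff}. If $0\leq\rho<\rho^*$, then $x^*$ is $\alpha(m)$-robust for the radii $\rho c^\Delta/\alpha(m)$, and Theorem~\ref{thmMain} applies.
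\end{proof}

\section{Finding a robust solution}

\subsection{A mixed integer formulation}

The inequality in \eqref{test} does not involve $x^*$. We can therefore search for a solution and its certificate together:
\begin{align}\label{mip}
x\in\F,\quad |A^TU-\diag(c^\Delta)|\,e\leq s=c^c-A^Tu,\quad
x_js_j=0,\ \ j=1,\dots,n.
\end{align}
After we choose, for each $j$, which of $x_j$ and $s_j$ vanishes, the system is linear. So it can be modelled with $n$ binary variables, and its feasibility is a problem in NP. Theorem~\ref{thmMain} immediately gives the following.

\begin{corollary}\label{corMip}
For network problems, each $x$ solving \eqref{mip} is robust, and each $\alpha(m)$-robust $x$ extends to a solution of \eqref{mip}.
\end{corollary}

In particular, infeasibility of \eqref{mip} proves that there is no $\alpha(m)$-robust solution.

\subsection{Complexity of the exact problems}

We now show that neither the margin nor the binary variables can be avoided, under the usual complexity assumptions. Part (b) of the next theorem answers the question from \cite{GarRad2023}; it is close to the results of \cite{ArkPap1985,MorMus1999}. The lanes in the proof follow the reduction for paths with forbidden pairs \cite{GabMah1976}.

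\begin{theorem}\label{thmHard}
The following statements hold for transportation problems with an exact constraint matrix and polynomially bounded data.
\begin{enumerate}
\item[(a)] Deciding whether a robust solution exists is $\Sigma_2^p$-complete, even if all supplies and demands have the tolerance $10\%$. The problem remains in $\Sigma_2^p$ for an arbitrary interval matrix $\iv A$.
\item[(b)] Deciding whether a given solution is robust is co-NP-complete, even if the supplies and demands are exact.
\item[(c)] Deciding whether a robust solution exists is NP-hard, even for instances in which each robust solution is $\alpha$-robust for all $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Membership.} By \cite[Section~2]{Hla2016}, a point $x\geq0$ is robust if and only if two conditions hold. First, $\overline Ax\leq\overline b$ and $\underline Ax\geq\underline b$. Second, for each sign vector, a certain linear system is infeasible; this system depends on $x$ only through $I$. The second condition is preserved when $I$ is enlarged. Thus a robust solution exists if and only if there is $I$ such that the first condition has a solution with $x_I=0$, and the systems for $I$ are infeasible for all sign vectors. This proves membership in (a) and (b).

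\emph{Gadgets.} Each supplier and customer has the nominal amount $1$ or $10$, with the tolerance $10\%$. The instances consist of the following gadgets, whose routes we call \emph{open}.
\begin{itemize}
\item A \emph{junction} $v$ has a supplier $v^+$ and a customer $v^-$, both of amount $10$. The route $v^+v^-$ costs $0$.
\item A \emph{switch} $(u,v)$ has suppliers $u^+,v^+$ of amounts $10,1$, and customers $u^-,v^-$ of amounts $1,10$. The routes $u^+u^-$ and $v^+v^-$ cost $0$, and $u^+v^-$ costs $[-2,2]$.
\item A \emph{selector} $(p,q,t)$ has junctions $p,q$ and a supplier $t$ of amount $1$. Its \emph{optional} routes $tp^-$ and $tq^-$ cost $0$. In a \emph{reversed selector}, $t$ is a customer, and the optional routes are $p^+t$ and $q^+t$.
\end{itemize}
There will always be at least three junctions. Let $\nu$ be the total number of suppliers and customers, and let $M:=2\nu+1$. Every other route is \emph{closed} and has a cost interval $[\gamma,2M+3]$. Here $\gamma=M$, except for designated routes called \emph{links}, which have $|\gamma|\leq2$. The link $v\to v'$ is the route from the supplier of $v$ to the customer of $v'$. No link will leave the junctions of a selector or enter those of a reversed selector.

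A robust plan uses no closed route $ij$. Suppose it does. At least $27$ units are shipped, and at most $22$ of them leave $i$ or reach $j$. So some route $i'j'$ with $i'\neq i$, $j'\neq j$ is used as well. Set $c_{ij}:=2M+3$ and put all other costs at their lower bounds. Shifting flow from $ij,i'j'$ to $ij',i'j$ changes the cost by at most $2M-(2M+3)+2<0$ per unit, so the plan is not robust.

A feasible plan on open routes must use at least one optional route of each selector, and all other open routes. For the route $u^+v^-$ of a switch, this is because $u^+$ ships at least $9$ while $u^-$ takes at most $1.1$. Conversely, any choice of exactly one optional route in each selector is feasible: ship $10$ in each junction, $9$ on $u^+v^-$ in each switch, and $1$ on the other routes concerned.

Such a plan fails to be robust exactly when, for some costs, shifting flow around a simple cycle is feasible and profitable. A cycle through a route with $\gamma=M$ is never profitable, as its fewer than $\nu$ other routes contribute at least $-2$ each. Contract the used zero-cost routes $v^+v^-$ and $u^+u^-$. By the restriction on links, a simple cycle can pass an optional route only in the direction that decreases its flow. Therefore the plan is robust if and only if the following mixed graph $Q$ has no simple cycle of negative cost:
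\begin{itemize}
\item each link is an arc of cost $\gamma$;
\item each switch is an undirected edge $uv$ of cost $-2$;
\item each used optional route is an arc of cost $0$, directed towards $t$ in a selector and away from $t$ in a reversed selector.
\end{itemize}

\emph{Part (a).} Let $\varphi(X,Y)$ be a formula in conjunctive normal form in which each variable occurs. It is $\Sigma_2^p$-complete to decide whether some assignment of $X$ makes $\varphi$ unsatisfiable \cite{Sto1976}. Enumerate the variables and clauses together as stages $1,\dots,r$. Take junctions $s_0,\dots,s_r$, and a switch $(u_o,v_o)$ for each occurrence $o$ of a literal. Stage $i$ consists of the following \emph{lanes}.
\begin{itemize}
\item A variable has one lane for each truth value. If this value falsifies the occurrences $o_1,\dots,o_h$, then the lane has the links
$$
s_{i-1}\to u_{o_1},\quad v_{o_1}\to u_{o_2},\quad\dots,\quad v_{o_h}\to s_i;
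$$
for $h=0$ it is a single link. For a variable of $X$, the two lanes end in the junctions $p$ and $q$ of a new selector instead of $s_i$, and we add the link $t\to s_i$.
\item A clause has one lane for each of its occurrences $o$, with the links $s_{i-1}\to v_o$ and $u_o\to s_i$.
\end{itemize}
For each of these links, $\gamma$ is the number of its ends that belong to switches. Finally, add the link $s_r\to s_0$ with $\gamma=-1$.

Consider a simple cycle of $Q$, and charge each unit of positive cost to the corresponding switch. A switch whose edge is traversed contributes $1+1-2=0$. Any other switch contributes $2$ for each visited end. Hence the cycle is negative if and only if it uses $s_r\to s_0$ and traverses the edge of every switch it meets.

Each end of a switch has one entering and one leaving link. Thus a cycle that traverses the edge stays in its lane, and a negative cycle consists of one complete lane from each stage. The lanes of the variables define an assignment, whose $X$-part must be allowed by the used optional routes. The lanes of the clauses select one literal from each clause. The resulting closed walk is simple exactly when no selected literal is falsified. So $Q$ has a negative cycle if and only if $\varphi$ has a satisfying assignment with an allowed $X$-part. Each plan allows at least one assignment of $X$, and each assignment is the only one allowed by some plan. This proves (a).

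\emph{Part (b).} Take $X=\emptyset$. The plan described above meets all nominal amounts exactly, and it is robust if and only if $\varphi$ is unsatisfiable.

\emph{Part (c).} We use the NP-complete betweenness problem \cite{Opa1979}. Given triples $(g,h,i)$ of distinct elements, it asks for a linear order in which $h$ lies between $g$ and $i$ for each triple. Take a junction for each element. For each triple, take a selector $(p,q,t)$ and a reversed selector $(p',q',t')$, with the links
$$
g\to p,\quad i\to q,\quad t\to h,\qquad h\to t',\quad p'\to g,\quad q'\to i,
$$
all having $\gamma=-1$. Now every cycle of $Q$ is negative. Hence a robust plan exists if and only if we can choose, for each triple, one of the arcs $gh$, $ih$ and one of the arcs $hg$, $hi$ so that the resulting digraph is acyclic. This is equivalent to the existence of the required order. A robust plan uses only routes with exact costs, so it is $\alpha$-robust for all $\alpha$.
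\end{proof}

Adding a constant to all costs does not affect optimality in a transportation problem. So the theorem also holds for positive costs with relative uncertainty below $10\%$. By part (a), no mixed integer linear system constructible in polynomial time decides the existence of a robust solution exactly, unless $\Sigma_2^p=\mathrm{NP}$.

\section{Applications}\label{sAppl}

\subsection{Transportation problem with uncertain routes}

In \cite[Section~3.1]{Hla2016}, a route $ij$ that may disappear is modelled by a coefficient $\beta_{ij}\in[0,1]$, which multiplies $x_{ij}$ in both its supply and its demand equation. Suppose that these routes have positive costs. For $\beta_{ij}=0$, the variable $x_{ij}$ appears only in the objective, so a robust plan has $x_{ij}=0$. Feasibility of such a plan does not depend on $\beta$. Moreover, the dual constraint $\beta_{ij}(u_i+v_j)\leq c_{ij}$ follows from the one for $\beta_{ij}=1$.

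Thus a plan is robust if and only if it avoids the uncertain routes and is robust for $\beta=1$. Theorem~\ref{thmMain} and Corollary~\ref{corMip} therefore hold for this model, once the equations $x_{ij}=0$ for the uncertain routes are added to $\F$.

\begin{example}
Example~2 of \cite{Hla2016} has the nominal costs and the candidate
$$
\begin{pmatrix}20&30&10\\10&20&50\\40&10&20\end{pmatrix},\qquad
\begin{pmatrix}0&0&99\\144&0&0\\0&189&36\end{pmatrix}.
$$
The costs vary by $10\%$, and the routes $22$, $23$, $31$ are uncertain. The sufficient condition used there fails, and robustness is established by solving $16$ linear systems. Our test succeeds, as witnessed by the affine dual solution $u=(c_{13}-c_{33},0,0)$, $v=(c_{21},c_{32},c_{33})$.
\end{example}

\subsection{Temporal networks}

A simple temporal network with uncertainty asks for times $\pi_p$ of events. They are subject to requirements $\pi_q-\pi_p\leq\gamma_{pq}$ and to $k$ contingent constraints $\pi_q-\pi_p=c_{pq}$, whose durations $c_{pq}$ range over intervals. The network is weakly controllable if each choice of durations admits a schedule. By the Farkas lemma, this is condition \eqref{rob} with $\alpha=1$, where $I$ indexes the requirements and $J$ the contingent constraints.

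The schedule cannot always be chosen as an affine function of the durations \cite{CimMic2015}. Theorem~\ref{thmMain} shows that in every weakly controllable network it can, once the intervals are shrunk about their midpoints by the factor $\alpha(k)$. Such a schedule is found by linear programming.

\section{Conclusion}

For network problems, robust optimality is co-NP-complete to verify and $\Sigma_2^p$-complete to achieve. A polylogarithmic margin in the radii of the costs lowers both tasks by one level: verification becomes a linear program, and the search becomes a mixed integer linear program.

We did not determine the exact loss of the linear test. It lies between $2$ (Example~\ref{exTwo}) and $O(\log^3m)$, and the constant in our upper bound is large. Is the loss bounded by an absolute constant? Does a polylogarithmic bound hold for all totally unimodular matrices?

\end{document}
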